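# Symmetry breaking over graphs with worst-case guarantees and no auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization problem over graphs contains many copies of each graph, obtained by indexing its $N$ nodes in different ways. Zhang et al. add linear inequalities in the feature and adjacency variables and prove, through an indexing algorithm, that at least one copy of every graph stays feasible. We give guarantees of the same kind that also bound the number of feasible copies. Their constraints can leave $(N!)^{1/2-o(1)}$ copies, and we show that every polynomial family of lex-leader constraints can leave $(N!)^{\Omega(1)}$. We construct polynomially many linear inequalities in the same variables that leave at most $(\log N)^{O(N)}=(N!)^{o(1)}$ copies of every graph, one of which is found in polynomial time. With random coefficients, the bound improves to $2^{O(N)}$ for all graphs and becomes subexponential for sparse graphs. For connected graphs of bounded degree, such as molecules, we obtain a quasi-polynomial bound.

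## 1 Introduction

Optimization over a trained graph neural network (GNN) treats the input graph as a decision variable [1]. The output of the network does not depend on the node indexes, so a single graph may appear as $N!$ equivalent solutions. The same difficulty arises in molecular design, neural architecture search and combinatorial graph search [2, 4].

Zhang et al. [1] respond by ordering the neighbor sets of consecutive nodes lexicographically. Their constraints are linear and need no new variables. Their main theorem states that a polynomial-time algorithm gives every graph a feasible indexing. Stronger constraints of this type compare the adjacency matrix with its images under more permutations [4–7]. Their strength has been measured by counting solutions for small $N$. These works do not bound the number of copies that an arbitrary graph may keep.

This paper proves such bounds under the same restrictions: polynomially many linear inequalities, and only the original variables. The main tool is to let the indexing carry a certificate. The order of a few nodes spells a table, and the inequalities check the remaining nodes against it. Table 1 summarizes the results.

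**Table 1.** Largest number of feasible copies of one graph. The last column assumes a fixed number of features.

| Constraints | All graphs | Connected, degree at most 4 |
|---|---|---|
| Zhang et al. [1] | $\ge (N!)^{1/2-o(1)}$ | $\ge 2^{\Omega(N)}$ |
| Any polynomial lex-leader family | $\ge (N!)^{\Omega(1)}$ | |
| Theorem 1 (explicit, with an indexing algorithm) | $\le(\log N)^{O(N)}$ | |
| Theorem 2 (random coefficients) | $\le 2^{O(N)}$ | $\le 2^{O(\sqrt N\log^2N)}$ |
| Theorem 3 (random coefficients) | | $\le 2^{O(\log^8N)}$ |

To our knowledge, no polynomial system in these variables was known to achieve $(N!)^{o(1)}$.

**Paper structure:** Section 2 presents the constraints, proves Theorems 1 and 2, and compares them with earlier work. Section 3 treats molecular graphs. Section 4 discusses limitations. Appendix A contains the remaining proofs.

## 2 Methodology

### 2.1 Definition of the symmetry-breaking problem

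Write $[N]=\{0,\dots,N-1\}$ and $[l,r)=\{l,\dots,r-1\}$. Logarithms have base 2, and $K=\lceil\log N\rceil$. Throughout, $N$ is sufficiently large.

A graph $G$ is simple and undirected, with $N$ nodes and $F\le N$ binary features per node. As in [1], one node, the *root*, is assigned index $0$. An indexing of the other nodes gives a feature matrix $X$ and an adjacency matrix $A$ with zero diagonal. We call the binary point $(X,A)$ a *copy* of $G$. The objective and the problem-specific constraints are assumed to be invariant under re-indexing.

A *system* is a list of linear inequalities with integer coefficients in the entries of $X$ and $A$. Let $R(G)$ be the number of distinct copies of $G$ satisfying it. We need $R(G)\ge1$ and want $R(G)$ small. If the root is not prescribed, our upper bounds grow by a factor of at most $N$.

The constraints of [1] are:

- (S1) Every node except $0$ has a neighbor with a smaller index.
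- (S2) The root is selected by its features.
- (S3) For $1\le v\le N-2$, row $v$ of $A$ is lexicographically at least row $v+1$, ignoring columns $v$ and $v+1$.

Our systems can be combined with (S2). They replace (S1) and (S3).

We use two linear forms. The *key* $\kappa_p(v)$ is the integer with binary digits $A_{v,0},\dots,A_{v,p-1},X_{v,0},\dots,X_{v,F-1}$. For an interval $I$, let $\deg_I(v)=\sum_{u\in I}A_{v,u}$.

### 2.2 Symmetry handling

**Storing a table in the indexing.** Fix positive integers $m,a$ with $z:=4m+a+6\le N$. We call $1,\dots,4m+4$ the *writing indexes*. A point *spells* the string $(A_{4i+1,4i+2})_{1\le i\le m}$, which we read as a table of $O(K)$-bit entries at fixed addresses. A point is *regular* if $A_{1,2}=1$ and $A_{3,4}=0$.

Graphs that cannot spell a table are handled by:

$$
\begin{aligned}
&A_{1,2}\ge A_{3,4},\\
&A_{1,2}=A_{3,4}\ \Rightarrow\ A_{u,v}=A_{1,2}\ \text{ and }\ \kappa_z(u)\le\kappa_z(v),\quad\forall\, z\le u<v.
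\end{aligned}\tag{T}
$$

**Lemma 1.** *At most $N^z$ non-regular copies of $G$ satisfy (T). Given a set $B$ of at most $a$ nodes containing the root, one can find in polynomial time either such a copy or a set $Z$ of $4m+4$ nodes outside $B$ with the following property. For every $m$-bit string, one can compute in polynomial time a placement of $Z$ on the writing indexes that makes the copy regular and spells that string.*

All further constraints, including the conditions on the table, apply only to regular points. Each is quantified universally over a constant number of indexes and table addresses. Once these and the addressed entries are fixed, it becomes a linear equation, a linear inequality, or a truth value. It is therefore a list of polynomially many implications $\xi_1\wedge\dots\wedge\xi_j\Rightarrow f\le0$, where each $\xi_i$ has the form $A_{u,v}$ or $1-A_{u,v}$ and $f$ is affine. On binary points, this implication is equivalent to

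$$f\le \|f\|_1\sum_i(1-\xi_i),$$

where $\|f\|_1$ sums the absolute values of the coefficients and the constant term. Thus both systems below have polynomial size and use no auxiliary variables.

**Breaking symmetry by sorting.** Set $D=K^2$, $s=K^8$, $t=20D(2K+1)$ and $a=\lceil3N/K\rceil$. Let $\kappa_p^*$ be $\kappa_p$ with the digits of the writing indexes omitted. The table must contain the following lists, together with their lengths.

- Numbers $p_0\le\dots\le p_t=:p$, with $4m+5\le p_0\le5N/K$. The intervals $[p_j,p_{j+1})$ are *layers*.
- Numbers $p=b_0\le\dots\le b_K=:p'$. The intervals $[b_j,b_{j+1})$ are *classes*.
- An increasing list of at most $3N/K^6$ *cuts*, from $p$ to $p'$, with gaps smaller than $2s$. Each cut $c$ has an integer time stamp and a record. The record either names a $j$ with $c=b_j$, or names four cuts $l,r,l',r'$ with smaller stamps and a function $f\in\{\kappa_p^*,\deg_{[l',r')}\}$, where $l<c<r$.
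- An increasing list from $p'$ to $N$, with gaps at least $s$, dividing $[p',N)$ into *blocks*. For $v\ge p'$, let $\bar v$ be the first index of its block.

This takes $m=O(N/K^5)$ bits. Layers must be strictly sorted:

$$\kappa^*_{p_j}(u)<\kappa^*_{p_j}(v),\quad\forall\,p_j\le u<v<p_{j+1}.\tag{D1}$$

Every cut $c$ with a record of the second kind must satisfy:

$$f(u)<f(v),\quad\forall\,l\le u<c\le v<r.\tag{D2}$$

Blocks must repeat the pattern of their first two nodes. For all distinct $u,v\ge p'$:

$$
\kappa_{p'}(v)=\kappa_{p'}(\bar v),\qquad
A_{u,v}=\begin{cases}A_{\bar u,\bar v},&u-\bar u=v-\bar v,\\A_{\bar u,\bar v+1},&\text{otherwise}.\end{cases}\tag{D3}
$$

The *sorting system* consists of (T), the table conditions and (D1)–(D3).

The indexing algorithm divides each class into intervals called *bins*. A bin is *long* if it has at least $2s$ nodes. To *split* a bin by some quantity, first sort its nodes by increasing value. Each group of at least $s$ nodes with equal values becomes a bin. Each maximal run of smaller groups is packed from left to right, group by group, and a bin is closed as soon as it has at least $s$ nodes or the run ends.

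**Algorithm 1 (indexing for the sorting system).**

1. Start with $U=\{\text{root}\}$. Consider all symmetric differences $\mathcal N(u)\triangle\mathcal N(v)$ of neighbor sets that have more than $D$ elements. While $U$ misses some of them, add a node lying in the largest number of missed sets. Divide the nodes outside $U$ into *cells* by their neighbors in $U$. A cell is *large* if it has at least $20D$ nodes.
2. For a large cell $C$ and any node $w$, let $\mu_C(w)$ be a majority value of $A_{u,w}$ over $u\in C$. Call $(u,w)$ a *deviation* if $u\in C$ and $A_{u,w}\ne\mu_C(w)$. Let $B$ consist of $U$ and all nodes $w$ having more than $2DK$ deviations $(u,w)$.
3. Apply Lemma 1 to $B$, and stop if it returns a copy. Otherwise, let $S$ consist of $B$, $Z$, and all $u$ having a deviation $(u,w)$ with $w\in Z$.
4. Let $H$ be the graph on the nodes of large cells outside $S$ whose edges are the deviations between distinct nodes. In its components with more than $K$ nodes, choose a maximal set of *seeds* at pairwise distance greater than $2K$. Give $S$ and the seeds the indexes $[p_0]$, with the root at $0$ and the writing indexes reserved for $Z$.
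5. Let $V_0$ contain the nodes outside $S$ whose cells are not large. For $1\le i\le2K$, let $V_i$ contain the nodes at $H$-distance $i$ from the set of seeds. For $i=0,\dots,2K$, divide $V_i$ into $20D$ possibly empty layers so that nodes in one layer have different neighbor sets among the nodes outside $Z$ indexed before $V_i$. Append these layers, sorted as in (D1).
6. The remaining components of $H$ have at most $K$ nodes. Number the nodes of each one $0,1,\dots$ arbitrarily. Its *type* is its list of keys $\kappa_p^*$ together with its numbered edge set. A type is *frequent* if at least $s$ components have it, and *rare* otherwise. For each frequent type, order its components and form one block for each node number, following this order. These blocks fill $[p',N)$.
7. Let class $L_j$ contain the nodes numbered $j$ in components of rare type. In round $0$, split each class by $\kappa_p^*$. In each round $1,\dots,K$, for $j=0,\dots,K-1$, split every long bin outside $L_j$ by the *profile* $(\deg_{[b_j,c)}(u))_c$. Here $c$ ranges over the right ends of the current bins of $L_j$, and profiles are compared coordinatewise.
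8. Take the numbers $b_j$ and the ends of the bins as cuts. Fill in the table, and place $Z$ so that it spells this table.

**Breaking symmetry by a random equation.** The second system has a parameter $k$ and uses $a=1$. Its table specifies a cycle type $\lambda$ with $n_i\ge1$ cycles of length $\ell_i$, for at most $k$ lengths $\ell_1<\ell_2<\cdots$, such that $\sum_i\ell_in_i=N-z$. Define:

$$
\zeta=\prod_i\ell_i^{n_i}n_i!,\qquad J=\sum_i\lfloor\log(\ell_i^{n_i}n_i!)\rfloor,\qquad \beta=3kK,\qquad Q=2^{\max(0,J-\beta)}.
$$

Let $\nu=\binom N2+NF$ be the number of variables. The table also contains a number $\tau\in[4\nu^2]$ and the partial sums of $\sum_i\ell_in_i$ and $J$, which are checked term by term. This takes $m=O(kK)$ bits.

Let $\sigma$ be the permutation that fixes $[z]$ and has cycles $(v,v+1,\dots,v+\ell_i-1)$ on consecutive intervals of $[z,N)$, in increasing order of length. We require:

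$$X_{\sigma(v)}=X_v,\qquad A_{\sigma(u),\sigma(v)}=A_{u,v},\quad\forall\,u,v.\tag{R1}$$

For every $J\le NK$ and every $\tau$, independently draw a uniform vector $\alpha^{J,\tau}\in[Q]^\nu$ and a uniform number $\alpha_0^{J,\tau}\in[\nu Q]$. Writing $x=(X,A)$ as a vector, we impose the equation selected by the table:

$$\langle\alpha^{J,\tau},x\rangle=\alpha_0^{J,\tau}.\tag{R2}$$

The *random system* consists of (T), the table conditions, (R1) and (R2). Its coefficients are drawn once and serve for all graphs.

### 2.3 Theoretical guarantee

We begin with two facts about Algorithm 1.

**Property 1.** *Each node $u$ of a large cell has at most $2D$ deviations $(u,w)$. For large cells $C,C'$, there is a value $\theta(C,C')$ with $\mu_C(w)=\mu_{C'}(u)=\theta(C,C')$ for all $u\in C$ and $w\in C'$. In particular, $H$ is undirected and has degree at most $2D$.*

**Lemma 2.** *The profiles within each bin split in Step 7 are totally ordered. At the end, no bin is long, there are at most $3N/K^6$ cuts, and stamps and records satisfying (D2) can be computed.*

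**Theorem 1.** *The sorting system can be constructed in deterministic polynomial time. For every graph $G$, Algorithm 1 finds a feasible indexing in polynomial time, and*

$$1\le R(G)\le(\log N)^{O(N)}.$$

*Proof.* The construction was given in Section 2.2, and each step of Algorithm 1 takes polynomial time.

*Feasibility.* Each node added in Step 1 meets at least a fraction $D/N$ of the missed sets. Hence $|U|\le2+(N/D)\ln N^2\le2N/K$. There are at most $2DN$ deviations, so $|B|\le3N/K$ and Lemma 1 applies. If it returns a copy, we are done.

Otherwise, $|S\setminus B|\le(2DK+1)(4m+4)\le N/K$. The $H$-balls of radius $K$ around the seeds are disjoint and each has more than $K$ nodes. There are thus at most $N/K$ seeds, and $p_0\le5N/K$.

For Step 5, it suffices that at most $20D$ nodes of $V_i$ share the same neighbors among the earlier nodes outside $Z$. These earlier nodes include $U$, so such a group lies in one cell. This settles $i=0$. For $i\ge1$, a member of the group has an earlier $H$-neighbor $w$. Every member is then an $H$-neighbor of $w$, so the group has at most $2D$ nodes. This gives (D1), and Lemma 2 gives (D2). Neither constraint involves the writing indexes, so Step 8 preserves both.

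It remains to check (D3). The nodes of a block share $\kappa_p^*$, and hence their cell $C$. They have no deviations towards $Z$ or $[p,p')$, so their adjacency to these nodes is $\mu_C$. Thus they share $\kappa_{p'}$. Now take distinct $u,v\ge p'$, in cells $C,C'$.

*Case 1:* They lie in one component of $H$. Then $u-\bar u=v-\bar v$, and $\bar u,\bar v$ are the corresponding nodes of a component of the same type. Hence $A_{u,v}=A_{\bar u,\bar v}$.

*Case 2:* They lie in different components. The two nodes on the right-hand side of (D3) then also lie in different components. Both entries equal $\theta(C,C')$.

*Upper bound.* There are at most $N^z=2^{O(N)}$ feasible non-regular copies. For a feasible regular copy, choose an indexing that produces it and record:

- the sequence of nodes with indexes below $p_0$;
- a label for each other node, giving its layer, or its class and its distance from the last cut at or before it, or the fact that it lies in a block;
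- the first two nodes of every block.

There are at most $2^{O(N)}(t+2sK+1)^N=(\log N)^{O(N)}$ such descriptions. We show that the description and $G$ determine the copy.

The first item determines the table. The labels and (D1) then determine the indexes below $p$, one layer at a time.

Next, the set of nodes before each cut $c$ is determined, by induction on its stamp. For $c=b_j$, the labels give this set. Otherwise, the sets occupying $[l,r)$ and $[l',r')$ are known, so the value of $f$ on each node of $[l,r)$ is known. By (D2), the $c-l$ nodes with the smallest values occupy $[l,c)$.

The recorded distances now determine all indexes below $p'$. The third item and (D3) give the remaining entries of $(X,A)$. ∎

We turn to the random system. Let $x$ be a regular point with a valid table. Let $\Omega(x)$ be the set of points that satisfy (R1) and arise from $x$ by permuting $[z,N)$. They all spell the same table. Let $Y(x)$ be the subset satisfying (R2). A graph has at most $N^z$ choices for its first $z$ nodes, so Lemma 1 gives:

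$$R(G)\le N^z\bigl(1+\max_x|Y(x)|\bigr),\tag{1}$$

where $x$ ranges over the regular copies of $G$ with valid tables that satisfy (R1), and an empty maximum is $0$.

**Property 2.** *Let $\Gamma$ be the group of automorphisms of $x$ fixing $[z]$ pointwise. Then $|\Omega(x)|$ is $\zeta$ times the proportion of elements of $\Gamma$ with cycle type $\lambda$ on $[z,N)$. In particular, $|\Omega(x)|\le\zeta\le2^{2\beta}Q$.*

**Property 3.** *For fixed $J$ and $\tau$, one binary point satisfies (R2) with probability $1/(\nu Q)$. Any $d$ affinely independent binary points all satisfy it with probability at most $1/(\nu Q^d)$. An affine space of dimension $d$ contains at most $2^d$ binary points.*

**Lemma 3.** *With probability at least $1-2^{-\nu}$, we have $R(G)\ge1$ for every graph whose root-fixing automorphisms each have at most $k$ distinct cycle lengths.*

**Lemma 4.** *Fix $x$ and integers $h\ge4\beta$, $d\ge1$. With probability at least $1-2^{-hd/2}$, all but at most $2^h$ points of $Y(x)$ lie in the affine hull of fewer than $d$ points.*

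**Theorem 2.** *Let $k=\lceil\sqrt{2N}\rceil$. The random system can be sampled in polynomial time. With probability at least $1-2^{-N}$, every graph $G$ satisfies $R(G)\ge1$ and*

$$\log R(G)=O\Bigl(\min\bigl\{N,\ \sqrt N\log^2N+\sqrt{NF+M\log N}\bigr\}\Bigr),$$

*where $M$ is its number of edges.*

*Proof.* A permutation of $N$ elements has at most $\sqrt{2N}$ distinct cycle lengths, so Lemma 3 covers all graphs.

For each $M$, put

$$E=N+NF+\log\binom{\binom N2}{M},\qquad h=d=\max\{4\beta,\lceil2\sqrt E\rceil\}.$$

There are $2^{E-N}$ points with $M$ edges. For each relevant one, Lemma 4 and Property 3 give $|Y(x)|\le2^{h+1}$, except with probability $2^{-2E}$. Summing over $x$ and $M$, and including Lemma 3, the failure probability is at most $N^22^{-2N}+2^{-\nu}\le2^{-N}$.

By (1), $\log R(G)=O(zK+h)=O(\sqrt N\log^2N+\sqrt E)$. Finally, $E=O(N^2)$ and $E\le N+NF+2M\log N$. ∎

### 2.4 Connection & Difference to earlier symmetry breaking

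For a permutation $\gamma$, write $\gamma(A)_{u,v}=A_{\gamma(u),\gamma(v)}$. Its *lex-leader constraint* [3] is $A\succeq\gamma(A)$, where the upper triangles are compared lexicographically, either row by row throughout or column by column throughout. The opposite convention, $A\preceq\gamma(A)$, is equivalent under complementation.

Constraints (S3) use adjacent transpositions, and Zhang and Misener [2] extend them to graphs without a prescribed root. Codish et al. [4] use all transpositions. Canonizing sets [5], involutions [6] and the recent graph patterns of Codish, Janota and Stuckey [7] go further. Each of their constraints is implied by one lex-leader constraint. No polynomial family of this kind can match Theorem 1.

**Proposition 1.**

1. *For infinitely many $N$, constraints (S1)–(S3) leave $(N!)^{1/2-o(1)}$ copies of some graph. For infinitely many $N$, they leave at least $2^{N/6}$ copies of some tree of degree at most 4.*
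2. *Fix a positive integer $\eta$. For any set of at most $N^\eta$ lex-leader constraints, some connected graph keeps $(N!)^{\Omega(1/\eta)}$ copies.*

The first example adapts the factorial lower bound of Katsirelos, Narodytska and Walsh [9] for matrices with sorted rows and columns. The closest worst-case upper bound we know is due to Huang and Lee [10]: this sorting leaves at most $\min(n_1!,n_2!)$ copies of an $n_1\times n_2$ matrix. For a balanced bipartite graph, that is $(N/2)!$. Heule's redundancy ratio [8], used in [6, 7], measures the average number of copies instead.

Auxiliary variables change the problem, since they can simulate a canonical labeling algorithm. Anders, Brenner and Rattan [11] obtain complete symmetry-breaking circuits of quasi-polynomial size from Babai's algorithm [12]. They also show that a polynomial-time construction of complete constraints would put graph isomorphism in coNP. For bounded degree, the algorithm of Babai and Luks [13] gives complete circuits of polynomial size. The usual linear encoding of these circuits introduces a variable for each gate.

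Several ingredients of our proofs are classical. Storing bits in the order of items comes from implicit data structures [14]. Fixing a few nodes to expose a sparse graph, and then refining by degrees, follows the isomorphism algorithms of Zemlyachenko [15] and Goldberg [16]. Counting copies together with automorphisms before hashing is familiar from the Goldwasser–Sipser protocol [17] as applied to graph non-isomorphism. Lemma 3 follows the argument of Valiant and Vazirani [18], and counting independent tuples is standard for linear hashing [19]. Our contribution is to make these ingredients verifiable by linear inequalities in $(X,A)$ alone and to bound the copies that remain.

## 3 Application to molecular design

The molecules in [1] are connected, have degree at most 4, and carry 16 features per atom. Such graphs allow a much shorter table and a better bound on $Y(x)$.

Fix $\Delta\ge2$ and assume $F\le\log N$. Call a graph *molecular* if it is connected and has degree at most $\Delta$. Let $\omega$ be the number of primes not exceeding $\Delta$, and use the random system with $k=(K+1)^\omega$. Constants in this section depend on $\Delta$.

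Let $x$ be a regular molecular point with a valid table that satisfies (R1). Let $n$ be the number of cycles of $\sigma$ on $[z,N)$. Call one of these cycles *common* if at least $n/(8\Delta k)$ of them have its length. A *link* is an unordered pair of distinct common cycles. For $y\in\Omega(x)$, let $\Lambda(y)$ be the set of links whose cycles are joined by an edge of $y$. We say that $y$ is *close* to a set $\mathcal L$ of links if $|\Lambda(y)\cap\mathcal L|\ge n/4$.

**Lemma 5.** *There is $\varepsilon=\varepsilon(\Delta)\in(0,1/3)$ such that, whenever $n\ge8\Delta z$:*

1. *Every $y\in\Omega(x)$ satisfies $3n/4\le|\Lambda(y)|\le\Delta n$.*
2. *If $|\mathcal L|\le\varepsilon n^2/k^2$, at most $2^{-n}|\Omega(x)|$ points of $\Omega(x)$ are close to $\mathcal L$.*

**Theorem 3.** *With probability at least $1-1/N$, every molecular graph $G$ satisfies*

$$1\le R(G)\le2^{O(\log^{3\omega+2}N)}.$$

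*Proof.* Let $\gamma$ be a root-fixing automorphism. If $\gamma^\ell$ fixes a node, it permutes the neighbors of that node, so $\gamma^{\ell\Delta!}$ fixes them. By connectivity, every cycle length has only prime factors at most $\Delta$, a standard observation (see [20]). At most $k$ such lengths are at most $N$, so Lemma 3 applies.

For the upper bound, set $n_0=\max\{8\Delta z,\Delta k^2\beta/\varepsilon\}=O(k^3K)$. If $n\le n_0$, then $|Y(x)|\le\zeta\le N^n\le2^{O(k^3K^2)}$. Assume $n>n_0$, and put:

$$
E=2(\Delta+1)(K+1)n,\quad g=\frac{4E}{n},\quad d=\Bigl\lfloor\frac{\varepsilon n}{\Delta k^2\beta}\Bigr\rfloor,\quad h=\max\Bigl\{4\beta,\Bigl\lceil\frac{4E}{d}\Bigr\rceil\Bigr\}.
$$

Then $d\ge1$, $g=O(K)$ and $h=O(k^3K^2)$.

The point $x$ is determined by the neighbors and features of its first $z$ nodes, which give the table, and of the first node of each cycle. Hence there are at most $((N+1)^\Delta2^F)^{z+n}\le2^E$ such points for each $n$.

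Call a sequence in $\Omega(x)$ *bad* if it is affinely independent, has length at most $d$, and has at least $g$ terms that are close to the union of their predecessors' link sets. Such a union has at most $d\Delta n\le\varepsilon n^2/k^2$ links. By Lemma 5 and Properties 2 and 3, the expected number of bad sequences in $Y(x)$ is at most

$$\sum_{i\le d}2^i\,2^{-ng}\Bigl(\frac{|\Omega(x)|}{Q}\Bigr)^i\le2^{3\beta d-ng}\le2^{n-4E}\le2^{-2E}.$$

Lemma 4 also fails with probability at most $2^{-2E}$. Summing over $x$ and $n$, and including Lemma 3, the total failure probability is below $1/N$.

We may therefore assume that $Y(x)$ contains no bad sequence, and that all but $2^h$ of its points lie in a subset $Y'$ whose affinely independent sequences have length less than $d$. We claim that $|Y'|\le d\,4^g$.

First, for any $y\in Y'$:

$$\text{at most }2^g\text{ points of }Y'\text{ are close to }\Lambda(y).\tag{2}$$

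Otherwise, Property 3 lets us extend $y$ by $g$ such points while keeping affine independence. This gives a bad sequence.

Now build a sequence by repeatedly appending a point of $Y'$ outside the current affine hull, until the hull contains $Y'$. Whenever possible, choose a point close to the union of the previous link sets. Begin a new *stage* whenever this is impossible, including at the first term. There are fewer than $d$ stages. Each has at most $g$ terms, since the sequence is not bad.

Fix a stage, and let $\mathcal L$ be the union of the link sets before it. A point $y\in Y'$ that enters the hull during this stage is not close to $\mathcal L$. By Lemma 5, it has at least $n/2$ links outside $\mathcal L$.

Project onto the coordinates $A_{u,v}$ for which the cycles of $u$ and $v$ form a link outside $\mathcal L$. All terms from earlier stages project to zero. The projection of $y$ therefore lies in the linear span of at most $g$ fixed vectors, and has at most $2^g$ possible values. Entering points with equal projections share at least $n/2$ links, so (2) allows at most $2^g$ of them per value. At most $4^g$ points thus enter in each stage, which proves the claim.

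Hence $|Y(x)|\le2^h+d\,4^g=2^{O(k^3K^2)}$, and (1) finishes the proof. ∎

## 4 Discussion & Conclusion

Polynomially many linear inequalities in the feature and adjacency variables can keep every graph while leaving far fewer copies than any polynomial lex-leader family. Theorem 1 retains the explicit constraints and efficient indexing algorithm of [1], and lowers the worst-case exponent of $N!$ from at least $1/2$ to $0$. Theorems 2 and 3 give stronger bounds through random coefficients.

**Limitations.** The results are asymptotic, and we report no experiments. The systems are much larger than (S3) and are not intended for the small instances solved in [1]. They do not imply (S1), so connectivity, when required, must be imposed independently of the indexing. Theorems 2 and 3 give no efficient algorithm for finding a feasible indexing. None of the systems is claimed to be complete.

**Future work.** It remains open whether such a system can leave $2^{o(N)}$ copies of every dense graph, or polynomially many copies of every molecular graph. Explicit coefficients for Theorems 2 and 3 would also be of interest.

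## Appendix A. Supplementary proofs

### A.1 Proofs of properties and lemmas

*Proof of Lemma 1.* In a non-regular copy satisfying (T), the first $z$ nodes determine $A_{1,2}$ and the sorted list of the other keys. They therefore determine the copy.

Greedily collect disjoint quadruples outside $B$, each consisting of an edge and a disjoint non-edge. If $m+1$ are found, let $Z$ be their union. Place quadruple $i\in[m+1]$ at $4i+1,\dots,4i+4$. Put the edge first if $i=0$ or bit $i$ is $1$, and the non-edge first otherwise.

If the process stops earlier, consider the unused nodes outside $B$. Either they are independent, or removing the ends of one edge leaves a clique. We obtain a clique or independent set that excludes the root and misses at most $a+4m+2=z-4$ nodes. Put four of its nodes at $1,\dots,4$, and put all missed nodes in $[z]$, with the root at $0$. Fill the rest of $[z]$ arbitrarily and sort the other nodes by $\kappa_z$. This copy is non-regular and satisfies (T). ∎

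*Proof of Property 1.* By the choice of $U$, two rows belonging to the same cell differ in at most $D$ places. If $(u,w)$ is a deviation and $u\in C$, then row $u$ differs at $w$ from at least half of the rows of $C$. Averaging over those rows shows that $u$ has at most $2D$ deviations.

Consequently, some $w_0\in C'$ has at most $2D|C|/|C'|\le|C|/10$ deviations from $C$. For every $w\in C'$, at most $|C|/10+D<|C|/2$ nodes $u\in C$ then have $A_{u,w}\ne\mu_C(w_0)$. Thus $\mu_C$ is constant on $C'$ and equals the strict majority value of the submatrix $C\times C'$. Exchanging $C$ and $C'$ gives the same value for $\mu_{C'}$ on $C$. ∎

*Proof of Lemma 2.* A bin packed from small groups has fewer than $2s$ nodes. Hence the quantity used in a split is constant on every resulting long bin. Also, every new cut borders a bin with at least $s$ nodes, so splitting a bin $I$ creates at most $2|I|/s$ cuts. The total is at most $K+1+2(K^2+1)N/s\le3N/K^6$.

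After round $0$, a long bin $I$ has a constant key and lies in one cell $C$. For $u\in I$ and $w\in L_j$, we have $A_{u,w}=\mu_C(w)$ unless $w$ is an $H$-neighbor of $u$. There is at most one such $w$. The profile of $u$ is therefore a vector common to $I$ plus either zero or $\pm(0,\dots,0,1,\dots,1)$, where the first $1$ marks the bin of $w$. These vectors are totally ordered.

At each new cut, some coordinate of the profile increases strictly, and that coordinate is non-decreasing throughout $I$. Choose it as $f$, with $[l,r)=I$. In round $0$, use $f=\kappa_p^*$ and $(l',r')=(l,r)$. Stamp the numbers $b_j$ with $0$ and the other cuts by the order of the splits that create them. Later splits preserve the node sets between existing cuts, so (D2) holds at the end.

Call two nodes *$i$-tied* if they lie in one long bin $I$ after round $i$. If $i\ge1$, all nodes of $I$ had equal profiles towards each other class $L_j$ during that round. Either none has an $H$-neighbor in $L_j$, or all have one, in the same bin at that time. These neighbors are distinct, because the nodes of $I$ belong to distinct components. Their bin was therefore long, and they are $(i-1)$-tied.

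Suppose that $u$ and $v$ are $K$-tied. Every node in the component of $u$ has distance $i\le K-1$ from $u$. By induction along a shortest path, it is $(K-i)$-tied to the node with the same number in the component of $v$. These two nodes have the same key, and their $H$-neighbors carry the same numbers. The same holds with $u$ and $v$ exchanged, so the components have the same type. A long bin after round $K$ would thus give $2s$ components of one rare type, which is impossible. ∎

*Proof of Property 2.* For a permutation $\pi$ of $[z,N)$, the point $\pi(x)$ satisfies (R1) exactly when $\pi\sigma\pi^{-1}\in\Gamma$. Each permutation of type $\lambda$ arises from $\zeta$ choices of $\pi$, since $\zeta$ is the order of its centralizer. Each point arises from $|\Gamma|$ choices. This gives the formula. Finally, $\zeta\le2^{J+k}\le2^{2\beta}Q$. ∎

*Proof of Property 3.* For binary $y$, the value $\langle\alpha,y\rangle$ lies in $[\nu Q]$ and equals $\alpha_0$ with probability $1/(\nu Q)$.

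For affinely independent $y_1,\dots,y_d$, choose $d-1$ coordinates on which the differences $y_i-y_1$, $i\ge2$, are linearly independent. Once the other entries of $\alpha$ are fixed, at most one of the $Q^{d-1}$ remaining choices makes all values $\langle\alpha,y_i\rangle$ equal. The choice of $\alpha_0$ contributes the factor $1/(\nu Q)$.

An affine space of dimension $d$ projects injectively onto some $d$ coordinates, which gives the last statement. ∎

*Proof of Lemma 3.* Fix $G$ and apply Lemma 1 with $B=\{\text{root}\}$. If it returns a copy, that copy is always feasible. Otherwise, reserve $[z]$ for the root, $Z$ and two more nodes. The group of automorphisms fixing these nodes does not depend on their order. Its elements have at most $(N+1)^{2k}\le2^\beta$ cycle types. Let $\lambda$ be the most frequent one.

For each $\tau$, choose a copy $x_\tau$ spelling the table of $(\lambda,\tau)$. Property 2 gives $|\Omega(x_\tau)|\ge\max(1,2^{J-\beta})=Q$. Apply inclusion–exclusion to $Q$ of its points. By Property 3:

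$$\Pr[Y(x_\tau)\ne\emptyset]\ge\frac{Q}{\nu Q}-\binom Q2\frac1{\nu Q^2}\ge\frac1{2\nu}.$$

These $4\nu^2$ events are independent. Hence $R(G)=0$ has probability at most $e^{-2\nu}$. There are at most $2^\nu$ graphs. ∎

*Proof of Lemma 4.* If the conclusion fails, every affinely independent sequence of fewer than $d$ points in $Y(x)$, including the empty one, has at least $2^h$ independent extensions in $Y(x)$. There are then at least $2^{hd}$ independent sequences of length $d$. By Properties 2 and 3, their expected number is at most $2^{2\beta d}$. Markov's inequality bounds the probability by $2^{(2\beta-h)d}\le2^{-hd/2}$. ∎

*Proof of Lemma 5.* Contract each cycle of $\sigma$ in $y$, discarding loops and parallel edges. The resulting graph is connected and has $n+z$ nodes, so it has at least $n$ edges. Its degree is at most $\Delta$, because all nodes of one cycle have neighbors in the same cycles. Removing the first $z$ nodes and the uncommon cycles deletes at most $\Delta(z+n/(8\Delta))\le n/4$ edges. The remaining edges are $\Lambda(y)$, which proves the first statement.

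Let $\pi$ permute the cycles of each length on $[z,N)$ uniformly and independently, preserving positions within cycles. It commutes with $\sigma$ and so permutes $\Omega(x)$. It suffices to show that, for each fixed $y$, the point $\pi(y)$ is close to $\mathcal L$ with probability at most $2^{-n}$.

If it is close, some matching of $r=\lceil n/(8\Delta)\rceil$ links in $\Lambda(y)$ is carried into $\mathcal L$. There are at most $2^{\Delta n}$ choices of matching and $(2|\mathcal L|)^r$ choices for the images of its ends. In a random permutation of $n'$ objects, $i$ given objects have prescribed images with probability at most $(n'-i)!/n'!\le(e/n')^i$. All ends are common cycles, so the probability is at most

$$2^{\Delta n}(2|\mathcal L|)^r\Bigl(\frac{8e\Delta k}{n}\Bigr)^{2r}\le2^{\Delta n}(128e^2\Delta^2\varepsilon)^r.$$

This is at most $2^{-n}$ for sufficiently small $\varepsilon=\varepsilon(\Delta)$. ∎

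### A.2 Proof of Proposition 1

All features are zero in these examples.

*Part 1.* Let $N=2n+1$. Join $0$ to $i$ and $i$ to $n+i$ for $1\le i\le n$. Add any Hamiltonian path on $n+1,\dots,2n$. The resulting $n!/2$ matrices are copies of one graph, and all satisfy (S1)–(S2). For $v<n$, (S3) holds because $\{0,n+v\}$ precedes $\{0,n+v+1\}$. For $v\ge n$, it holds because the smallest neighbor of $v$ precedes that of $v+1$.

For $N=6n$, take a path with $n$ nodes starting at the root. Attach to each node two pendant paths, with two and three new nodes. Every breadth-first indexing satisfies (S1)–(S3): consecutive nodes either have increasing parents, or are siblings with increasing first children. The rooted tree has no nontrivial automorphism. The $2^n$ choices for the orders of the pendant paths therefore give distinct copies.

*Part 2.* Put $r=\eta+4$ and $n=\lfloor N/(4r)\rfloor$. Choose integers $n\ge w_2\ge\dots\ge w_{r-1}\ge1$, and set $w_1=N-1-rn-\sum_{j\ge2}w_j>n$. Build a graph as follows.

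- Attach to the root $n$ *main* paths, each with $r$ new nodes. Join their last nodes by a path $P$.
- Attach $w_1$ *extra* paths with at most $r-1$ new nodes each, exactly $w_j$ of which have at least $j$ new nodes. Join their first nodes by a path, in order of decreasing length.

Level $j$ is the set of nodes at distance $j$ from the root. Let $G'$ be the subgraph on the levels below $r$. The path through the extra nodes cannot be reflected, because $w_1>w_2$. Hence the automorphisms of $G'$ only permute the main paths.

Let $A^*$ be the lexicographically largest matrix over all indexings, without prescribing node $0$. We first determine its form.

The root has index $0$. In the row order, this holds because the root has the largest degree. In the column order, the largest possible columns $1,2,3$ are $1,11,110$. They force $\{0,1\}$ to consist of the root and an extra node. The best next column, $1010$, requires the root at $0$. In both orders, $A^*_{0,1}=A^*_{0,2}=A^*_{1,2}=1$, so node $1$ is extra.

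For $0<i<j$, we have $(A^*_{u,i})_{u<i}\succeq(A^*_{u,j})_{u<i}$, since otherwise exchanging $i$ and $j$ increases the matrix. Hence the indexing is breadth-first, and the connected set of extra nodes in level $1$ precedes all main nodes. Each level $j\ge1$ is thus an interval ending with its $n$ main nodes, and the main paths appear in the same order in every level.

Replace $P$ in $A^*$ by any Hamiltonian path on level $r$. This gives $n!/2$ copies. Suppose that one of them, $A$, violates the constraint of $\gamma$, so that $A\prec\gamma(A)\preceq A^*$. The matrices $A$ and $A^*$ agree on the initial rows, respectively columns, belonging to levels below $r$. So does $\gamma(A)$. It follows that $\gamma$ fixes the root, preserves the set of nodes within distance $r-1$ of it, and restricts to an automorphism of $G'$.

This restriction is not the identity. In the row order, the common prefix contains the matching between levels $r-1$ and $r$, so $\gamma$ itself would be the identity. In the column order, the first index $i$ moved by $\gamma$ would lie in level $r$. Earlier columns would be unchanged and the first $1$ in column $i$ would move later, giving $\gamma(A)\prec A$.

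Thus $\gamma$ moves the same number $q\ge1$ of indexes in each level $1,\dots,r-1$. Given $\gamma$ and $q$, we know the first moved index of each of these levels. Those of levels $j-1$ and $j$ differ by $n+w_j$. Hence $(\gamma,q)$ determines $w_2,\dots,w_{r-1}$.

The $N^\eta$ constraints can therefore remove one of the listed copies for at most $N^{\eta+1}$ choices of these numbers. There are at least $n^{\eta+2}/(\eta+2)!>N^{\eta+1}$ choices. For one of them, all $n!/2=(N!)^{\Omega(1/\eta)}$ copies remain feasible. ∎
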